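# EFFICIENT SIMULATION VIA RECOUPLING

Claude

*Autonomous unpublished manuscript*

We study unbiased estimation of $a(t)=Ef(X(t))$ for a Markov process whose steady-state mean $\nu$ is known. If $f$ is integer-valued and $a(t)-\nu$ has exact order $e^{-\gamma t}$, the coupling estimator of Glynn and Wong has work-normalized variance of order at least $e^{-\gamma t}$, whatever the coupling. We run several coupled pairs and periodically re-pair them by optimal transport. For a process that is $V$-uniformly ergodic at rate $\gamma$ and satisfies second-moment conditions, this gives $O(e^{-2\gamma' t})$ for every $\gamma'<\gamma$, provided that the state space is countable or the chain has a computable transition density. The bound becomes $O(t^2e^{-2\gamma t})$ under further drift and compactness conditions, which are automatic on finite state spaces, or when a coupling contracts at rate $\gamma$. Neither reversibility nor stationary samples are needed. For unbiased estimators that learn the dynamics only by simulation, the order $t^2e^{-2\gamma t}$ cannot be improved in general.

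## 1. INTRODUCTION

For many queueing networks, loss systems, and spin systems, the steady-state mean $\nu$ of a performance measure $f$ is available while the transient mean $a(t)=Ef(X(t))$ must be simulated. Glynn and Wong [9] proposed to couple a version $X'$ of the process with a stationary version $X^*$ and to average copies of

$$Y_1(t)=\nu+f(X'(t))-f(X^*(t)).$$

Their criterion is the work-normalized variance $\sigma^2(t)$, the mean effort per replication times the variance (see Glynn and Whitt [8]). Their main conclusion is that $\sigma^2(t)$ typically has order $e^{-\lambda t}$, where $\lambda$ is the tail exponent of the coupling time, and that it stays bounded for cumulative costs.

This rate has two limitations. First, $\lambda$ may be far smaller than the rate $\gamma$ at which the process converges; for some chains no Markovian coupling attains $\gamma$ (Burdzy and Kendall [2]). Second, even an ideal coupling represents a small quantity by a rare event. If $f$ is integer-valued, then $(Y_1-\nu)^2\ge|Y_1-\nu|$, so every coupling satisfies

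$$\operatorname{var}Y_1(t)\ge|a(t)-\nu|-|a(t)-\nu|^2. \tag{1.1}$$

In this paper, we show that under the moment and ergodicity conditions stated below, the exponent $\lambda$ can be replaced by $2\gamma$. Consider, for instance, a finite reversible chain with spectral gap $\gamma$ for which $a(t)-\nu$ has order $e^{-\gamma t}$. The effort needed to estimate $a(t)-\nu$ to a fixed relative error falls from at least order $e^{\gamma t}$ to order $t^2$.

Work since [9] has treated unknown stationary distributions (Wong, Glynn, and Iglehart [20]) and regenerative estimators of time averages (Kang, Shahabuddin, and Whitt [13]). Couplings also give unbiased estimators of equilibrium means [7, 11, 16] and of solutions to Poisson's equation [6]. These coupling methods use independent pairs, and their bounds depend on the meeting or contraction rate of a single pair. We know of no earlier result giving the exponent $2\gamma$ in the generality of Theorem 3.

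Several of our ingredients are borrowed. Resampling with a population proportional to the horizon is standard for Feynman–Kac models [3, 19], and the contracting case of Theorem 1 is an argument of that type. Pairing and cancellation of signed particles come from quantum Monte Carlo [1, 12]; see also Lim and Weare [14]. Optimal transport has been used to couple particle filters [10]. Our condition A4(ii) is in the spirit of Doeblin and Fortet [5], and the telescoping sum that removes the need for stationary samples is due to Glynn and Rhee [7].

Section 2 describes the algorithm. Section 3 proves the efficiency bounds on a general metric space. In Section 4, we verify the hypotheses for geometrically ergodic chains, with no assumption on the tail of the coupling time. Section 5 gives lower bounds and shows that the second-moment condition cannot be weakened to a lower moment.

## 2. THE BASIC IDEA

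Let $X$ be a Markov process in discrete or continuous time on a Polish space $S$. It has transition kernels $P_t$, initial distribution $\mu$, and stationary distribution $\pi$. All functions, processes, and families of couplings are assumed jointly measurable. As in [9], the target is $\alpha=\int a(s)\,G(ds)$ for a finite measure $G$.

*Example 1:* If $G$ is the unit mass at $t$, then $\alpha=a(t)$.

*Example 2:* If $G$ is Lebesgue (or counting) measure on $[0,t]$, then $\alpha$ is an expected cumulative cost.

Fix a block length $h>0$, a rate $\gamma>0$, and a measurable metric $d$ on $S$, which need not generate the topology. Put $\rho=e^{-\gamma h}$, and write $\operatorname{Lip}$ for the Lipschitz constant relative to $d$. For a finite nonempty set $K\subset S$, let

$$d_K(x,y)=\min\{d(x,y),\ d(x,K)+d(y,K)\}.$$

This is the distance from $x$ to $y$ when travel within $K$ is free. We assume the following.

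**A1.** $\operatorname{Lip}f\le1$ and $\nu=\pi f$ is known. The function $d(o,\cdot)$ is integrable under $\mu$ and $\pi$ for some $o\in S$, and $Ed(X(0),X(h))^2<\infty$.

**A2.** For $x\ne y$, we can simulate a pair $(X^x,X^y)$ of versions of $X$ started at $x$ and $y$. There is a constant $B\ge1$ such that
$$Ed(X^x(s),X^y(s))^2\le B\,d(x,y)^2\qquad(0\le s\le h).$$

**A3.** There is a constant $C\ge1$ such that $\operatorname{Lip}(P_t\phi)\le Ce^{-\gamma t}\operatorname{Lip}\phi$ for all $t$ and all Lipschitz $\phi$.

**A4.** One of the following holds:

- (i) $Ed(X^x(h),X^y(h))\le\rho\,d(x,y)$ for all $x\ne y$;
- (ii) for some finite $K$, $Ed_K(X^x(h),X^y(h))\le(\rho/6)\,d(x,y)$ for all $x\ne y$.

For $s\le h$, the function $P_sd(o,\cdot)$ is finite $\pi$-almost everywhere, and hence everywhere by A2. Thus $P_s\phi$ is defined for Lipschitz $\phi$, and $\operatorname{Lip}(P_s\phi)\le\sqrt B\operatorname{Lip}\phi$. In particular, A4(i) implies A3 with $C=\sqrt B/\rho$.

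Assumption A3 concerns the process alone, and A4(ii) does not ask the two paths to approach each other. If $S$ is finite, A4(ii) holds for every coupling, with $K=S$.

A *pairing* is a finite list of triples $(w_i,x_i,y_i)$ with $w_i\ge0$. It represents the signed measure $\eta=\sum_iw_i(\delta_{x_i}-\delta_{y_i})$, and its *length* is $\sum_iw_id(x_i,y_i)$. Let $\|\eta\|$ be the least length of a pairing that represents $\eta$. By Kantorovich–Rubinstein duality (see Villani [18]), the minimum is attained by an optimal transport plan from $\eta^+$ to $\eta^-$, and

$$\|\eta\|=\max\{\eta\phi:\operatorname{Lip}\phi\le1\}. \tag{2.1}$$

Let $(X',X'')$ be a random pair of states with marginals $\mu$ and $\mu'$, such that $D^2=Ed(X',X'')^2<\infty$. The *recoupling algorithm* with $N$ pairs draws $N$ independent copies of this pair and sets $\eta(0)=N^{-1}\sum_k(\delta_{X'_k}-\delta_{X''_k})$. For $n=0,1,\dots$, it then proceeds as follows.

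1. Find a shortest pairing of $\eta(nh)$, and let $L_n$ be its length. If $L_n=0$, set $\eta=0$ from then on.
2. Draw $N$ pairs $(x_k,y_k)$ independently from this pairing, with probabilities proportional to weight times distance.
3. Run independent couplings $(X'_k,X''_k)$ from these pairs, and set

$$\eta(nh+s)=\frac{L_n}{N}\sum_{k=1}^N\frac{\delta_{X'_k(s)}-\delta_{X''_k(s)}}{d(x_k,y_k)}\qquad(0<s\le h). \tag{2.2}$$

The output is $Z_N(t)=\eta(t)f$. When $N=1$ and $\mu'=\pi$, the weight in (2.2) is always 1, and $\nu+Z_1(t)$ is the estimator of [9].

Let $\mathcal F_n$ be the history up to time $nh$, before the draws in Step 2. For $e=d$ or $e=d_K$, put

$$M_{n+1}(e)=\frac{L_n}{N}\sum_{k=1}^N\frac{e(X'_k(h),X''_k(h))}{d(x_k,y_k)},$$

with $M_{n+1}(e)=0$ if $L_n=0$.

**Lemma 1:** *Assume A1 and A2. If $\phi$ is Lipschitz and $0<s\le h$, then*

$$E[\eta(nh+s)\phi\mid\mathcal F_n]=\eta(nh)P_s\phi,\qquad \operatorname{var}[\eta(nh+s)\phi\mid\mathcal F_n]\le\frac BN(\operatorname{Lip}\phi)^2L_n^2. \tag{2.3}$$

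*If $Ee(X^x(h),X^y(h))\le r\,d(x,y)$ for all $x\ne y$, then*

$$EM_{n+1}(e)^2\le(r^2+B/N)\,EL_n^2. \tag{2.4}$$

*Moreover, $EL_0^2\le D^2$, and*

$$EZ_N(t)=(\mu-\mu')P_tf,\qquad EZ_N(t)^2\le B\,EL_{\lfloor t/h\rfloor}^2<\infty. \tag{2.5}$$

*Proof:* Given $\mathcal F_n$, both $\eta(nh+s)\phi$ and $M_{n+1}(e)$ are averages of $N$ i.i.d. terms. A triple $(w,x,y)$ is selected with probability $w\,d(x,y)/L_n$ and then receives the factor $L_n/d(x,y)$. The conditional means are therefore $\eta(nh)P_s\phi$ and at most $rL_n$, respectively. By A2, the conditional second moments of the individual terms are at most $B(\operatorname{Lip}\phi)^2L_n^2$ and $BL_n^2$. This proves (2.3) and (2.4).

Jensen's inequality gives $EL_0^2\le D^2$. It also gives the second-moment bound in (2.5) when $t$ is not a multiple of $h$; for multiples of $h$, use $|Z_N(nh)|\le L_n$. Since (2.2) is itself a pairing, $L_{n+1}\le M_{n+1}(d)$. Hence (2.4), with $r=\sqrt B$, shows that every $L_n$ is square integrable. The mean in (2.5) follows by iterating (2.3). ∎

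## 3. COMPUTATIONAL EFFORT OF THE RECOUPLING ESTIMATOR

By (2.3), the noise added in a block is proportional to $L_n$. We must show that $L_n$ decays nearly as fast as $\rho^n$ in spite of this noise. The difficulty is that (2.3) controls one test function at a time, whereas (2.1) involves all of them. The next lemma reduces the problem to finitely many.

**Lemma 2:** *For each finite nonempty $K$, there are 1-Lipschitz functions $\phi_1,\dots,\phi_J$ on $S$ such that, whenever a pairing $(w_i,x_i,y_i)$ represents $\eta$,*

$$\|\eta\|\le\max_j|\eta\phi_j|+2\sum_iw_id_K(x_i,y_i).$$

*Proof:* Put $M=\sum_iw_id_K(x_i,y_i)$, and let $\bar x$ denote a point of $K$ nearest to $x$. For each pair with $d_K(x,y)<d(x,y)$, write

$$\delta_x-\delta_y=(\delta_x-\delta_{\bar x})+(\delta_{\bar x}-\delta_{\bar y})+(\delta_{\bar y}-\delta_y).$$

Collect the weighted middle terms into a measure $v$ on $K$. The remaining terms, together with the unaltered pairs, form a pairing of $\eta-v$ of length $M$. Hence $\|\eta\|\le\|v\|+M$.

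The 1-Lipschitz functions on $K$ that vanish at a fixed point form a polytope. Let $\phi_1,\dots,\phi_J$ be its vertices, extended to $S$ by $\phi_j(x)=\min_{z\in K}\{\phi_j(z)+d(x,z)\}$. The extensions are 1-Lipschitz, and (2.1) gives $\|v\|=\max_jv\phi_j\le\max_j|\eta\phi_j|+M$. ∎

**Theorem 1:** *Under A1–A4, there are constants $N_0,C_1,C_2$ such that, for all $t$ and all $N\ge N_0$,*

$$EZ_N(t)^2\le C_1\exp(-2\gamma t+C_2t/N). \tag{3.1}$$

*Under A4(i), one may take $N_0=1$, $C_1=BD^2/\rho^2$, and $C_2=B/(\rho^2h)$.*

*Proof:* Under A4(i), the inequality $L_{n+1}\le M_{n+1}(d)$ and (2.4) give $EL_n^2\le D^2(\rho^2+B/N)^n$. The claim then follows from (2.5).

Now assume A4(ii), and let $N\ge32B/\rho^2$. Write $\eta_n=\eta(nh)$ and

$$\ell_n=\rho^{-2n}EL_n^2,\qquad s_n=D^2+\frac{B}{N\rho^2}\sum_{k<n}\ell_k.$$

Suppose that $\operatorname{Lip}\phi\le1$. By (2.3), the sequence $\eta_kP_{(n-k)h}\phi$, $0\le k\le n$, is a square-integrable martingale. Summing the variances of its increments and using A3, we obtain

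$$E(\eta_n\phi)^2\le C^2\rho^{2n}D^2+\frac{BC^2}{N}\sum_{k<n}\rho^{2(n-k-1)}EL_k^2=C^2\rho^{2n}s_n. \tag{3.2}$$

For $n\ge1$, Lemma 2 applied to the pairing (2.2) gives

$$L_n^2\le2\sum_{j=1}^J(\eta_n\phi_j)^2+8M_n(d_K)^2.$$

Since $1/36+1/32<1/16$, (2.4) gives $EM_n(d_K)^2\le\rho^2EL_{n-1}^2/16$. Together with (3.2), this yields

$$\ell_n\le2JC^2s_n+\tfrac12\ell_{n-1}.$$

The sequence $s_n$ is nondecreasing and $\ell_0\le s_0$, so induction gives $\ell_n\le4JC^2s_n$. Consequently $s_{n+1}\le(1+c/N)s_n$, where $c=4JC^2B/\rho^2$. It follows that

$$EL_n^2\le4JC^2D^2\rho^{2n}e^{cn/N},$$

and (2.5) completes the proof. ∎

As in Section 7 of [9], we measure effort by the total time simulated, summed over paths. We add one unit for each initial state drawn and one for each replication. If $\pi$ can be sampled and the choice $\mu'=\pi$ gives $D<\infty$, then $\nu+Z_N(t)$ is already unbiased for $a(t)$. The next theorem needs no such samples.

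**Theorem 2:** *Assume A1–A4. Using only $\nu$ and simulation of $X$ and of the coupling, one can generate the following.*

*(a) For each $t$, an unbiased estimator of $a(t)$ whose mean effort is bounded uniformly in $t$ and whose variance is $O((1+t)^2e^{-2\gamma t})$. In particular,*

$$\sigma^2(t)=O(t^2e^{-2\gamma t})\qquad(t\to\infty).$$

*(b) For each $\gamma'\in(0,\gamma)$, with finite mean effort, a single random function $\hat a(\cdot)$ such that $E\hat a(t)=a(t)$ for every $t$ and $\operatorname{var}\hat a(t)=O(e^{-2\gamma't})$.*

*Proof:* Take $(X',X'')=(X(0),X(h))$. Then $EZ_N(t)=a(t)-a(t+h)$. By A1 and A3, $a(t)\to\nu$, so

$$a(t)=\nu+\sum_{k\ge0}EZ_N(t+kh). \tag{3.3}$$

Let $\xi$ be an independent exponential random variable with rate $\beta>0$.

(a) Choose $\beta\le\gamma/2$ and an integer $N_1\ge\max(N_0,2C_2/\gamma)$. Set $N=N_1+\lceil t\rceil$ and

$$W=\sum_{k\ge0}Z_N(t+kh)\,e^{\beta kh}I(\xi>kh).$$

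By (3.1), the $L^2$ norm of the $k$th term is at most $\sqrt{C_1}\,e^{C_2/2}e^{-\gamma t}e^{-\gamma kh/2}$. Thus $EW^2=O(e^{-2\gamma t})$, and (3.3) gives $EW=a(t)-\nu$. The mean effort for $W$ is at most $N(1+h+2t+2/\beta)=O((1+t)^2)$.

With probability $p=(1+t)^{-2}$, generate $W$ and return $\nu+W/p$; otherwise return $\nu$. This estimator is unbiased, has bounded mean effort, and has variance at most $EW^2/p$.

(b) Take $\beta=\gamma-\gamma'$ and a fixed $N\ge\max(N_0,C_2/\beta)$. Put

$$\tilde Z(u)=Z_N(u)e^{\beta u}I(\xi>u),\qquad \hat a(t)=\nu+\sum_{k\ge0}\tilde Z(t+kh).$$

Then $E\tilde Z(u)=EZ_N(u)$ and $E\tilde Z(u)^2\le C_1e^{-2\gamma'u}$. Minkowski's inequality and (3.3) give the stated variance and mean. The algorithm runs only until time $\xi$. ∎

The coin toss in (a) serves only to make replications cheap. Without it, $\nu+W$ costs $O(t^2)$ and has standard deviation $O(e^{-\gamma t})$.

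Counting the arithmetic in Step 1 need not change these orders. In (b), the transport problems have fixed size. In (a), the proofs remain valid with $L_n$ equal to the length of a cheaper pairing. Under A4(i), keep the existing pairs. Under A4(ii), keep them at time 0 and afterward use the pairing built in Lemma 2, which requires a transport problem on $K$ only. For fixed $K$, either choice takes $O(N)$ operations per block.

*Example 2 (continued):* By (b), $\int\hat a(s)G(ds)$ is unbiased for $\alpha$, and its standard deviation is at most a constant times $\int e^{-\gamma's}G(ds)$. The work-normalized variance for cumulative cost is therefore bounded in $t$, as in [9], although our paths need never meet.

Under A4(i), the constants in (3.1) do not involve the size of $S$. Here are three applications, in each of which A1 is assumed.

*Example 3:* Suppose that a coupling time satisfies $\sup_{x,y}P(T>t)\le ce^{-\lambda t}$. With $d(x,y)=I(x\ne y)$, we have $B=1$, and A4(i) holds for any $\gamma<\lambda$ once $h$ is large. Thus every exponent below $2\lambda$ is attained for bounded $f$.

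*Example 4:* Consider the M/M/$\infty$ queue used in the experiments of [9], with unit service rate, $X(0)=0$, and $f(x)=x$. Let two copies share their arrivals and their common customers, and take $d(x,y)=|x-y|$. The distance at time $s$ is binomial with parameters $|x-y|$ and $e^{-s}$, so $B=1$ and $\gamma=1$. Hence $\sigma^2(t)=O(t^2e^{-2t})$. By (1.1), every estimator of the form $Y_1$ has order at least $e^{-t}$.

*Example 5:* Let $X_{n+1}=F_{n+1}(X_n)$, where the $F_n$ are i.i.d. random maps with $E\operatorname{Lip}F_1\le\rho<1$ and $E(\operatorname{Lip}F_1)^2<\infty$. Common random numbers give A2 and A4(i) with $h=1$, so $\sigma^2(t)=O(t^2\rho^{2t})$. For the GI/G/1 waiting times, $F(x)=(x+U)^+$. With $d(x,y)=|e^{\theta x}-e^{\theta y}|$ and $\theta>0$, we have $\operatorname{Lip}F\le e^{\theta U}$. The bound therefore holds with $\rho=Ee^{\theta U}$, provided that $\rho<1$ and $Ee^{2\theta U}<\infty$.

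## 4. EXTENSIONS TO HARRIS CHAINS

We now use A4(ii) to reach the convergence rate of the process when no rapidly meeting coupling is at hand. Let $V:S\to[1,\infty)$ be a known function, suppose that $\nu$ is known, and assume the following.

**A5.** $|f|\le V$, $\pi V<\infty$, $\mu V^2<\infty$, and
$$|P_t\phi(x)-\pi\phi|\le C_0e^{-\gamma t}V(x)\quad\text{for all }t,\ x,\text{ and }|\phi|\le V.$$

**A6.** There is a constant $b\ge1$ such that $P_sV^2\le bV^2$ for $s\le1$.

**A7.** We can simulate a coupling from each pair of states. For every $\epsilon>0$, there is a countable measurable partition of $S$ such that two paths started in the same cell agree from time 1 onward with probability at least $1-\epsilon$.

Assumption A5 is $V$-uniform ergodicity at rate $\gamma$ (see Meyn and Tweedie [15]).

If $S$ is countable, A7 holds with singleton cells, even for independent paths. It also holds for every discrete-time chain with a computable transition density $p(x,\cdot)$ relative to a $\sigma$-finite measure. Indeed, the corresponding space $L^1$ is separable, so $S$ splits into countably many measurable cells on each of which the densities are within $\epsilon$ of one another. Couple the first step maximally, by the usual acceptance–rejection method, and keep the paths together if they meet.

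**Theorem 3:** *Assume A5–A7.*

*(a) The conclusion of Theorem 2(b) holds. In particular, $\sigma^2(t)=O(e^{-2\gamma't})$ is attainable for every $\gamma'\in(0,\gamma)$.*

*(b) Suppose also that the partitions can be chosen so that each set $\{V\le R\}$ meets only finitely many cells, and that*
$$P_tV\le C'(e^{-\kappa t}V+1)$$
*for all $t$, for some $\kappa>\gamma$ and $C'<\infty$. Then the conclusion of Theorem 2(a) holds, so that $\sigma^2(t)=O(t^2e^{-2\gamma t})$.*

*Proof:* Replacing $V$ by $\lceil V\rceil$ changes only the constants, so let $V$ be integer-valued. Choose $\gamma_1\in(\gamma',\gamma)$ in case (a), and put $\gamma_1=\gamma$ in case (b). We verify A1–A4 with rate $\gamma_1$. For positive integers $h$ and $R$, write

$$\rho=e^{-\gamma_1h},\qquad\delta=\frac{\rho}{12},\qquad\epsilon=b^{-h}\Big(\frac{\delta\rho}{12R}\Big)^2.$$

Intersect the cells of the partition for this $\epsilon$ with the sets $\{V=1\},\dots,\{V=R\}$. We claim that $h$, $R$, and finitely many of the resulting cells, with union $A$, can be chosen so that

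$$P_h(VI_{A^c})\le(\rho/24)V. \tag{4.1}$$

In case (a), choose $h$ with $C_0e^{-\gamma h}\le\rho/48$, and then $R$ with $\pi(VI_{\{V>R\}})<\rho/48$. Retain finitely many cells, enough that $\pi(VI_{A^c})\le\rho/48$. Assumption A5, applied to $VI_{A^c}$, gives (4.1).

In case (b), choose $h$ with $C'e^{-\kappa h}\le\rho/48$, put $R_0=48C'/\rho$, and take $A=\{V\le R\}$. If $V(x)\ge R_0$, the drift bound gives (4.1) at $x$. Otherwise,

$$P_h(VI_{A^c})(x)\le P_hV^2(x)/R\le b^hR_0V(x)/R,$$

which gives (4.1) when $R$ is large. This proves the claim.

Let $d_V(x,y)=(V(x)+V(y))I(x\ne y)$. Define $d(x,y)=\delta$ for distinct points of the same retained cell, and $d(x,y)=d_V(x,y)$ otherwise. Because $V$ is constant on each retained cell and $\delta\le1$, this is a metric. It satisfies

$$\frac{\delta}{2R}\,d_V\le d\le d_V. \tag{4.2}$$

After $f$ is rescaled, A1 and A2 follow from (4.2), A5, and A6. Let $o$ minimize $V$. If $\operatorname{Lip}\phi\le1$, then $|\phi-\phi(o)|\le2V$. Hence A5 and (4.2) give $\operatorname{Lip}(P_t\phi)\le(4RC_0/\delta)e^{-\gamma t}$, which implies A3.

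It remains to check A4(ii). Let $K$ consist of $o$ and one point from each nonempty retained cell. Then $d(x,K)\le\delta+2V(x)I_{A^c}(x)$. If $x\ne y$ do not share a retained cell, then $d(x,y)=V(x)+V(y)\ge2$, and (4.1) gives

$$Ed_K(X^x(h),X^y(h))\le2\delta+\frac{\rho}{12}(V(x)+V(y))\le\frac\rho6\,d(x,y).$$

If they do share a retained cell, then A6, A7, and the Cauchy–Schwarz inequality give

$$Ed_K(X^x(h),X^y(h))\le Ed_V(X^x(h),X^y(h))\le2R\sqrt{b^h\epsilon}=\frac\rho6\,d(x,y).$$

Theorem 2 now applies. ∎

The constants here depend on $K$ and may be large. For uncountable $S$, the user must also supply the cells. For countable $S$, the metric is simply $d_V$, and Step 1 amounts to canceling opposite masses at equal states and pairing the remainder arbitrarily. In that case, the tuning and the bounds in (a) depend on the chain only through $\mu$, $\pi$, $V$, and the constants in A5 and A6.

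*Example 6:* Let $X$ be a finite irreducible continuous-time chain, and let $-\gamma$ be the largest real part of a nonzero eigenvalue of its generator. Suppose that the eigenvalues with this real part are semisimple, as they are for a reversible chain. Theorem 3(b), with $V$ constant, gives $\sigma^2(t)=O(t^2e^{-2\gamma t})$ using independent paths. For the chain that moves at rate 1 to a uniformly chosen one of $m$ states, the independent coupling has $\lambda=2/m$, while recoupling has exponent 2.

*Example 7:* Let $X$ be a countable-state chain whose total jump rates are at most $q^*$ and whose positive transition rates are at least $q_*>0$, as in a Jackson network of single-server queues. Then A5 implies A6. Indeed, $P_1V\le(C_0+\pi V)V$, and $P_1(x,y)\ge q_*e^{-q^*}$ whenever a jump from $x$ to $y$ is possible. So each jump multiplies $V$ by at most a constant, while the number of jumps in unit time is dominated by a Poisson variable. For these chains, Theorem 3(a) needs no hypothesis beyond A5.

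## 5. LOWER BOUNDS ON THE WORK-NORMALIZED VARIANCE

A lower bound requires that something about the process be unknown, since otherwise the constant $a(t)$ would be an admissible estimator. We show that one unknown scalar $\theta$ is enough.

A *procedure* may use its own randomization and any information that does not depend on $\theta$. It makes adaptively chosen calls to a simulator. Each call specifies a starting state or pair of states and a duration, and returns the resulting paths. The procedure stops almost surely after finitely many calls and reports $Y$. We call it *valid* if, for every $\theta$ in a given open interval, $E_\theta Y=\alpha(\theta)$ and the mean effort $w(\theta)$ and variance $v(\theta)$ are finite.

We need a sequential Cramér–Rao inequality with no regularity condition on the procedure. Almost-everywhere results of this kind go back to Simons and Woodroofe [17]; we include a proof of the version used here.

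**Lemma 3:** *Suppose that the output of any call of effort $s$ has mutually absolutely continuous laws $p_\theta$ satisfying*
$$1-\int\sqrt{dp_\theta\,dp_{\theta'}}\le sH(\theta,\theta'),$$
*where $8H(\theta,\theta')/(\theta'-\theta)^2\to\mathcal I(\theta)$ as $\theta'\to\theta$. If $\alpha$ is differentiable, then every valid procedure satisfies*

$$\mathcal I(\theta)\,w(\theta)\,v(\theta)\ge\alpha'(\theta)^2$$

*for all but countably many $\theta$.*

*Proof:* Fix $\theta$ and $\theta'$. Write $E=E_\theta$, $H=H(\theta,\theta')$, and $(w,v)$, $(\tilde w,\tilde v)$ for the effort and variance at the two parameters. Let $\Lambda_n$ be the likelihood ratio of the first $n$ calls, held constant after the procedure stops, and let $\Lambda$ be its final value.

Let $s_i$ be the effort of call $i$, with $s_i=0$ after stopping. Since $s_i$ is determined before call $i$ is made,

$$1-E\sqrt{\Lambda_n}\le H\sum_{i\le n}E\big[s_i\sqrt{\Lambda_{i-1}}\big]\le\frac H2\sum_{i\le n}E[s_i(1+\Lambda_{i-1})]\le\frac H2(w+\tilde w).$$

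The variables $\sqrt{\Lambda_n}$ are bounded in $L^2$, so we may let $n\to\infty$. The procedure stops under both parameters, so $\Lambda$ is the likelihood ratio of the complete run and $E\Lambda=1$. Therefore $E(\sqrt\Lambda-1)^2\le H(w+\tilde w)$.

Put $\Delta=\alpha(\theta')-\alpha(\theta)=E[(Y-\alpha(\theta))(\Lambda-1)]$. Factoring $\Lambda-1=(\sqrt\Lambda+1)(\sqrt\Lambda-1)$ and applying the Cauchy–Schwarz inequality gives

$$\Delta^2\le2(v+\tilde v+\Delta^2)\,H\,(w+\tilde w). \tag{5.1}$$

The set of points $(\theta,w(\theta),v(\theta))$ in $\mathbb R^3$ has only countably many isolated points. At every other $\theta$, there is a sequence $\theta'\to\theta$, $\theta'\ne\theta$, along which $(\tilde w,\tilde v)\to(w,v)$. Divide (5.1) by $(\theta'-\theta)^2$ and pass to the limit along this sequence. ∎

In both parts of the next theorem, $\theta>0$, the stationary distribution $\pi$ does not depend on $\theta$, and $a_\theta(t)$ denotes the transient mean. The procedure may therefore know $\pi$ and sample from it free of charge. The time change in (a) also underlies the kinetic uncertainty relation of Di Terlizzi and Baiesi [4], which concerns a single trajectory.

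**Theorem 4:** *(a) Let $Q$ generate a countable-state chain with total jump rates at most $q^*$ and with $E|f(X(s))|<\infty$ for all $s$. Suppose that the simulator runs this chain, or a fixed Markovian coupling of it, at speed $\theta$. If $G$ has bounded support, then every valid procedure for $\int a_\theta\,dG$ satisfies*

$$w(\theta)v(\theta)\ge\frac1{\theta q^*}\Big(\int s\,a_\theta'(s)\,G(ds)\Big)^2$$

*for all but countably many $\theta$.*

*(b) Take any process and coupling satisfying A1 and A2. Restart the process from $\pi$ at the epochs of a Poisson process of rate $\theta$, rounded up in discrete time. Both members of a pair restart at the same point and then move together. Every valid procedure for $a_\theta(t)$ satisfies*

$$w(\theta)v(\theta)\ge\theta\,t^2\,(a_\theta(t)-\nu)^2$$

*for all but countably many $\theta$.*

*Proof:* Suppose that the output of a call of effort $s$ is a function of a Poisson process of rate $c\theta$ on $[0,s]$ and of independent variables whose law does not involve $\theta$. We may reveal all of these to the procedure. For two such Poisson processes,

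$$\int\sqrt{dp_\theta\,dp_{\theta'}}=\exp\{-cs(\sqrt\theta-\sqrt{\theta'})^2/2\}.$$

Thus Lemma 3 applies with $\mathcal I(\theta)=c/\theta$.

In (a), uniformization gives this representation with $c=q^*$. A coupled pair jumps at rate at most $2\theta q^*$ and costs twice as much as one path, so the same $c$ serves for pairs. Since $a_\theta(s)=a_1(\theta s)$, and $a_1$ is smooth by the uniformization series, we have $\alpha'(\theta)=\theta^{-1}\int s\,a_\theta'(s)G(ds)$.

In (b), take $c=1$. Here $a_\theta(t)-\nu=e^{-\theta t}(a(t)-\nu)$, so $\alpha'(\theta)=-t(a_\theta(t)-\nu)$. ∎

*Example 1 (continued):* Consider a finite reversible chain for which the spectral expansion of $a(t)$ contains the slowest mode. At speed $\theta$, the spectral gap is $\gamma_\theta=\theta\gamma$, and $|a_\theta'(t)|$ has exact order $e^{-\gamma_\theta t}$. Outside a countable set of speeds, Theorem 4(a) gives a lower bound of order $t^2e^{-2\gamma_\theta t}$ along integer horizons. Example 6 attains this order with one procedure for all $\theta$ in any compact subinterval of $(0,\infty)$, because $h$, $\beta$, and $N_1$ can be chosen uniformly there. Both the exponent and the factor $t^2$ are therefore optimal.

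On general state spaces, the restarts in Theorem 4(b) preserve A2–A4 with $\gamma+\theta$ in place of $\gamma$. Whenever $|a(t)-\nu|$ has exact order $e^{-\gamma t}$, the lower bound for the restarted process has order $t^2e^{-2(\gamma+\theta)t}$, which is again the order in Theorem 2(a).

*Example 2 (continued):* For an exponentially convergent chain, integration by parts gives

$$\int_0^ts\,a_\theta'(s)\,ds\to-\int_0^\infty(a_\theta(s)-\nu)\,ds.$$

When this limit is nonzero, Theorem 4(a) shows, in the same sense, that bounded work-normalized variance is the best possible order for cumulative cost.

We conclude by showing that the square in A6 cannot be replaced by any power $p\in[1,2)$, if the bound in Theorem 3(a) is to remain uniform in the sense described after its proof.

*Example 8:* Fix an integer horizon $t\ge1$ and let $|\theta|<1/2$. The states are pairs $(k,u)$, with level $k\ge0$ and sign $u=\pm1$. From level $k\ge1$, the chain descends one level and keeps its sign. From level 0, it jumps to level $k$ with probability $2^{-k-1}$. On such a jump it keeps its sign with probability $(1+\theta)/2$ if $k=t-1$, and with probability $1/2$ otherwise. For every $t$ and $\theta$, $\pi(k,u)=2^{-k-2}$.

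Take $V(k,u)=z^k$, where $\sqrt2<z<2^{1/p}$. Then $P_1V^p\le bV^p$ for a constant $b$ independent of $t$ and $\theta$.

To check A5, start at level $k$. At a time $n\le k$, the $V$-norm distance to $\pi$ is at most $(1+\pi V)z^{k-n}$. At a time $n>k$, the level has its stationary law, and the sign is symmetric unless every jump from level 0 has been to level $t-1$. The two signs at level $j$ therefore differ in probability by at most $2^{-(n-k)-j}$, and the $V$-norm distance is at most $z^{k-n}/(1-z/2)$. Thus A5 holds with $e^\gamma=z$, uniformly in $t$ and $\theta$.

Now start at $(0,1)$ and let $f(k,u)=uI(k=0)$, so that $a_\theta(t)=2^{-t}\theta$. Treat each simulated step as a call. Its law involves $\theta$ only through a coin that is tossed with probability at most $2^{-t}$, so Lemma 3 applies with $\mathcal I(\theta)=2^{-t}/(1-\theta^2)$. For all but countably many $\theta$, every valid procedure has

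$$w(\theta)v(\theta)\ge\tfrac34\,2^{-t}.$$

Since $e^{2\gamma}=z^2>2$, no bound $O(e^{-2\gamma't})$ with $\gamma'$ close to $\gamma$ can hold uniformly over this family.
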